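# Tight Quantum Query Bounds for Anomaly Detection with the Local Outlier Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Outlier Factor (LOF) algorithm is a standard method of unsupervised anomaly detection. Guo et al. gave a quantum version that evaluates about $km^{3/2}$ distances on $m$ points with neighborhood parameter $k$, and analyzed it under the assumption that neighboring points have comparable densities. Here we drop this assumption and determine the quantum query complexity of LOF detection up to a factor $m^{o(1)}$. With a constant tolerance at the threshold, the complexity of finding one abnormal point is $mk$ for $k\le m^{1/4}$, stays at $m^{5/4}$ until $k=m^{1/2}$, and is $m\sqrt k$ afterwards. With an exact threshold it is $\min\{mk^{5/2},m^{3/2}\sqrt k\}$. We also determine the dependence on the number of abnormal points. The lower bounds come from a new Lipschitz closure for expanding set systems. The same tool shows that linear-size DNF formulas on $n$ variables can require $n^{3/4-o(1)}$ quantum queries, which settles the exponent in a question of Childs, Kimmel and Kothari.

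## I. Introduction

Quantum search [1] and amplitude estimation [2] accelerate many of the operations from which learning algorithms are built, and much of quantum machine learning [3] combines them. Far less is known about when such a combination is the best possible. The question is especially delicate when many outputs depend on the same intermediate quantities, because work can then be shared among them.

Density-based anomaly detection has this structure. The LOF algorithm of Breunig et al. [4] scores a point by comparing its density with the densities of its neighbors, and each density enters many scores. The method was designed for data whose density varies strongly from place to place.

Several quantum anomaly detectors have been proposed. In 2018, Liu and Rebentrost gave kernel-based algorithms [5]. In 2019, Liang et al. gave one based on density estimation [6]. In 2023, Guo et al. presented a quantum LOF algorithm [7]. It first finds the neighborhood of every point, using about $km^{3/2}$ distance evaluations. Its final bound assumes that the largest density ratio $E$ between neighbors is a constant. No lower bound was given, so the extent of the quantum advantage remained unknown.

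In this paper, we determine that advantage, with no assumption on the densities. Table I gives the result for one abnormal point, and Theorems 1 and 2 give the general case. Two features stand out. With a constant tolerance, there is a polynomially wide range in which the cost does not depend on $k$. With an exact threshold and $k\ge m^{1/4}$, deciding whether one abnormal point exists is essentially as hard as computing every neighborhood.

**Table I.** Distance queries needed to find one abnormal point, up to $m^{o(1)}$.

| Range | Quantum, constant tolerance | Quantum, exact threshold | Classical |
|---|---|---|---|
| $k\le m^{1/4}$ | $mk$ | $mk^{5/2}$ | $m^2$ |
| $m^{1/4}\le k\le m^{1/2}$ | $m^{5/4}$ | $m^{3/2}\sqrt k$ | $m^2$ |
| $m^{1/2}\le k\le m/32$ | $m\sqrt k$ | $m^{3/2}\sqrt k$ | $m^2$ |

The main difficulty is to limit what an algorithm can gain from overlapping neighborhoods. A Boolean form of this difficulty is known. Childs, Kimmel and Kothari [8] showed that linear-size DNFs can be evaluated with $O(n^{3/4})$ queries and can require $\tilde\Omega(n^{5/9})$, and they left the gap open. Bun, Kothari and Thaler [9] conjectured that $n^{3/4}$ is the truth. We prove a promise version of this statement, up to $n^{o(1)}$, and embed it in LOF.

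Our proof uses the compressed oracle [10, 11] and the idea of conditioning on a planted certificate, due to Belovs [12] and to Gilani and Zhou [13]. The latter work is the closest to ours. It uses a sharp threshold to decide when a certificate has been identified, and for about $t^2$ certificates on $t$ bits it obtains exponents below $2/3$. We replace the threshold by the solution of a concave program and reach $t^{1-o(1)}$.

Sec. II reviews LOF and states the main theorems. Sec. III gives the algorithm. Sec. IV proves the lower bound for a planted set, and Sec. V transfers it to LOF. Sec. VI concludes.

## II. Review of the LOF algorithm

### A. Definitions

Let $X$ be a set of $m$ distinct points with a metric $d$. The first three definitions are from [4].

**Definition 1:** The *$k$-distance* $r(x)$ is the $k$-th smallest distance from $x$ to the other points. The *neighborhood* of $x$ is $N(x)=\{y\ne x:d(x,y)\le r(x)\}$, and $n_x=|N(x)|$.

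**Definition 2:** The *reachability distance* from $x$ to $y$ is $\max\{r(y),d(x,y)\}$. Its mean over $y\in N(x)$ is denoted $\bar r(x)$. The *local reachability density* is $1/\bar r(x)$.

**Definition 3:** The *local outlier factor* is
$$\mathrm{LOF}(x)=\frac1{n_x}\sum_{y\in N(x)}\frac{\bar r(x)}{\bar r(y)}.$$

Without ties, $n_x=k$. Ref. [7] assumes $n_x=O(k)$, and for definiteness we assume $n_x\le 2k$.

### B. The detection problem

**Definition 4:** Fix constants $\delta>1$ and $0\le\varepsilon<1-1/\delta$. A point is *abnormal* if $\mathrm{LOF}(x)\ge\delta$ and *normal* if $\mathrm{LOF}(x)<(1-\varepsilon)\delta$. It is promised that all but at most $T$ points are normal. The task is to output, with probability at least $2/3$, a set containing every abnormal point and no normal point. We write $Q_\varepsilon(m,k,T)$ for the least number of queries to the oracle $|x,y,b\rangle\mapsto|x,y,b\oplus d(x,y)\rangle$ that suffices.

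Throughout, $m$ is large and $1\le k,T\le m/32$. Constants may depend on $\delta$ and $\varepsilon$. The notation $\tilde O$ hides powers of $\log m$, and $m^{o(1)}$ stands for $2^{O(\sqrt{\log m\log\log m})}$.

**Theorem 1.** *For $\varepsilon>0$, we have $L_1/m^{o(1)}\le Q_\varepsilon(m,k,T)\le\tilde O(L_1)$, where*
$$L_1=m\sqrt{kT}+\min\{mk\sqrt T,\ m^{5/4}T^{1/4}\}.$$

**Theorem 2.** *We have $L_2/m^{o(1)}\le Q_0(m,k,T)\le\tilde O(L_2)$, where*
$$L_2=\min\{mk^{5/2}\sqrt T,\ m^{3/2}\sqrt k\}.$$

The upper bounds hold in every metric space. The lower bounds hold already for Euclidean distances.

### C. Quantum tools

**Fact 1** [2, 14]. The following can be done with inverse polynomial error.

(a) The $h$ smallest of $n$ numbers can be found with $\tilde O(\sqrt{nh})$ evaluations. If an unknown number $h$ of $n$ items are marked, they can be listed with $\tilde O(\sqrt{n(h+1)})$ evaluations.

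(b) This number $h$ can be estimated within a factor 2 with $\tilde O(\sqrt n)$ evaluations. If $h>0$, a uniform marked item can then be sampled with $\tilde O(\sqrt{n/h})$ evaluations. An outcome of a procedure that has probability at least $\mu$ can be obtained with $\tilde O(1/\sqrt\mu)$ runs.

(c) If a procedure has output in $[0,b]$ with mean $\mu$, then $\tilde O(q)$ runs estimate $\mu$ within $\sqrt{b\mu}/q+b/q^2$.

We take the errors small enough to ignore them when subroutines are nested. For a partial Boolean function $F$, let $Q(F)$ be its bounded-error quantum query complexity.

**Fact 2** (dual adversary bound [15, 16]). Up to a constant factor, $Q(F)$ is the least $W$ for which there are vectors $\xi_{z,i}$ with $\sum_i\|\xi_{z,i}\|^2\le W$ for every valid input $z$, and
$$\sum_{i:\,z_i\ne z'_i}\langle\xi_{z,i},\xi_{z',i}\rangle=1\quad\text{whenever }F(z)\ne F(z').$$

**Fact 3** [15–18]. Block composition of partial Boolean functions satisfies $Q(F\circ F')=\Theta(Q(F)Q(F'))$. Parity has $Q(\mathrm{XOR}_n)=\Theta(n)$. Let $\mathrm{Th}_{n,h}$ be the partial function on $n$ bits that is 1 at Hamming weight $h$ and 0 at weight $h-1$. Then $Q(\mathrm{Th}_{n,h})=\Theta(\sqrt{h(n-h+1)})$.

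## III. Quantum LOF algorithm

A single very dense neighbor can dominate $\mathrm{LOF}(x)$, so uniform sampling of neighbors is inefficient. We use importance sampling instead. The weights come from about $m/k$ random landmarks, chosen as in distance oracles [19]. A screening step finds the few landmarks that contribute heavily to many scores. This step is a weighted counterpart of the formula pruning in [8].

> **Algorithm 1.** Quantum LOF detection for $\varepsilon>0$.
>
> **Input:** The distance oracle and $k,T,\delta,\varepsilon$.
>
> Step 1: Choose the landmarks.
>
> Step 2: If $k^2\ge\sqrt{m/T}$, screen the landmarks.
>
> Step 3: Search for abnormal points with an importance-sampling test.
>
> **Output:** The points found in Step 3.

We call $\sqrt{mk}$ distance queries a *unit*. By Fact 1(a), computing $N(x)$ and $r(x)$ costs $\tilde O(1)$ units.

### A. Quantum process of attaching neighbors to landmarks

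#### 1. Step details

(1.1) Put each point into the landmark set $\mathcal L$ independently with probability $\min\{1,3\ln m/k\}$. With high probability, $|\mathcal L|=\tilde O(m/k)$ and $\mathcal L$ meets every neighborhood. We assume this from now on.

(1.2) Let $s(y)$ be the landmark nearest to $y$, with ties broken by index, and let $e(y)=d(y,s(y))\le r(y)$. The *record* of $x$ consists of $r(x)$, $N(x)$, and the pairs $(s(y),e(y))$ for $y\in N(x)$. Records are computed only on demand.

(1.3) The record of $x$ determines the following nonincreasing functions of $\rho\ge0$, where $1/0=\infty$:
$$h_{x,y}(\rho)=\frac{r(x)}{8\delta n_x\max\{e(y),\rho\}},\qquad g_{x,s}(\rho)=\sum_{y\in N(x):\,s(y)=s}h_{x,y}(\rho),\qquad \bar g_{x,s}=\min\{1,g_{x,s}\}.$$

#### 2. Complexity analysis

A record costs $\tilde O(\sqrt{mk}+k\sqrt{m/k})$ queries, which is $\tilde O(1)$ units. Put $\ell_{x,y}=\bar r(x)/(\delta n_x\bar r(y))$, so that $\sum_{y\in N(x)}\ell_{x,y}=\mathrm{LOF}(x)/\delta$.

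**Lemma 1.** *If $d(x,y)\le r(x)$, then $r(x)/2\le\max\{r(y),d(x,y)\}\le2r(x)$. Moreover, for $y\in N(x)$ and $s=s(y)$,*
$$h_{x,y}(r(s))\le\ell_{x,y}\le64\,h_{x,y}(r(s)).\tag{1}$$

*Proof.* The closed ball of radius $r(y)$ about $y$ contains at least $k+1$ points, so $r(x)\le d(x,y)+r(y)$. Likewise $r(y)\le d(x,y)+r(x)$. This proves the first claim.

It follows that $\bar r(x)$ is within a factor 2 of $r(x)$. It also follows that both $\bar r(y)$ and $\max\{e(y),r(s)\}$ are within a factor 2 of $r(y)$. These three estimates give (1). ∎

In particular,
$$\sum_{s\in\mathcal L}g_{x,s}(r(s))\ge1\quad\Longrightarrow\quad x\text{ is abnormal}.\tag{2}$$

### B. Quantum process of screening the landmarks

#### 1. Step details

(2.1) Draw a list $R$ of $\nu=\lceil\sqrt{mT}\rceil$ independent uniform points and compute their records.

(2.2) For each landmark $s$, put $\Gamma_s(\rho)=\sum_{x\in R}\bar g_{x,s}(\rho)$. This function is continuous and nonincreasing, and it tends to 0. Let $\theta_s$ be the least $\rho\ge0$ with $\Gamma_s(\rho)\le\Lambda:=12\ln m$. No queries are needed for this.

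(2.3) List the set $H=\{s\in\mathcal L:r(s)<\theta_s\}$ and store $r(s)$ for $s\in H$.

If Step 2 is skipped, set $\theta_s=0$ and $H=\emptyset$. In both cases $r(s)\ge\theta_s$ for $s\notin H$. Define
$$M_x=1+\sum_{s\notin H}\bar g_{x,s}(\theta_s).$$
This number is determined by the record of $x$, and $M_x\le2k+1$.

#### 2. Complexity analysis

**Lemma 2.** *With high probability, Step 2 costs $\tilde O(\nu+\sqrt{\nu m/k})$ units, and afterwards $\sum_xM_x=\tilde O(m+m^2/(k\nu))$.*

*Proof.* Each $s\in H$ has $\Gamma_s(r(s))>1$, so $|H|\le\sum_{x\in R}\sum_s\bar g_{x,s}(r(s))$. The inner sum is at most $2k$, and by (2) it is below 1 unless $x$ is abnormal. With high probability $R$ has $O(\nu T/m+\log m)$ abnormal entries. Hence $|H|=\tilde O(\nu+k\nu T/m+k)$. By Fact 1(a), step (2.3) costs
$$\tilde O\big(\sqrt{|\mathcal L|(|H|+1)}\big)=\tilde O\big(\sqrt{\nu m/k}+\sqrt{\nu T}+\sqrt m\big)$$
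units. The last two terms are at most $\nu$, and step (2.1) costs $\tilde O(\nu)$ units.

For the second claim, fix $s$ and let $\mu(\rho)=\mathbb E\,\Gamma_s(\rho)=(\nu/m)\sum_{x\in X}\bar g_{x,s}(\rho)$. We show that $\mu(\theta_s)\le2\Lambda$. This is clear if $\mu(0)\le2\Lambda$. Otherwise choose $\rho^*$ with $\mu(\rho^*)=2\Lambda$. By the Chernoff bound, $\Gamma_s(\rho^*)>\Lambda$ except with probability $e^{-\Lambda/4}=m^{-3}$. Then $\theta_s>\rho^*$, so $\mu(\theta_s)\le2\Lambda$. A union bound over $s$ gives $\sum_xM_x\le m+2\Lambda|\mathcal L|m/\nu$. ∎

### C. Quantum process of finding the abnormal points

#### 1. Step details

Steps (3.1)–(3.3) test one point $x$.

(3.1) Compute the record of $x$. Put $b_s=g_{x,s}(r(s))$ for $s\in H$ and $b_s=\bar g_{x,s}(\theta_s)$ for $s\notin H$. Accept if $\sum_{s\in H}b_s\ge1$.

(3.2) Among the landmarks $s\notin H$ with $b_s=1$, search for one with $g_{x,s}(r(s))\ge1$. Accept if one exists.

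(3.3) Let $b=\sum_sb_s$ and consider the following procedure. Choose $s$ with probability $b_s/b$ and compute $r(s)$. Choose $y\in N(x)$ with $s(y)=s$ with probability $h_{x,y}(r(s))/g_{x,s}(r(s))$, and let $p_y$ be the product of the two probabilities. Estimate $\bar r(x)$ and $\bar r(y)$ to relative error $\varepsilon/10$, and output the resulting estimate of $\ell_{x,y}/p_y$. Estimate the mean output by Fact 1(c), and accept if the estimate is at least $1-\varepsilon/2$.

(3.4) Assign each point independently to one of $T$ uniformly random groups. Divide each group into classes according to $\lfloor\log_2M_x\rfloor$. In each class, use amplitude amplification to find a point that the test accepts and that has not yet been reported. Repeat until none is found.

#### 2. Complexity analysis

**Lemma 3.** *The test accepts abnormal points, rejects normal points, and costs $\tilde O(\sqrt{M_x}/\varepsilon^2)$ units.*

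*Proof.* By (2), an acceptance in (3.1) or (3.2) is correct. Step (3.2) searches fewer than $M_x$ landmarks.

If step (3.3) is reached, then $b\le M_x$ and $g_{x,s}(r(s))\le b_s$ for all $s$. So (1) gives $p_y\ge h_{x,y}(r(s))/b\ge\ell_{x,y}/(64b)$. The variable $\ell_{x,y}/p_y$ therefore lies in $[0,64b]$, and its mean is $\mathrm{LOF}(x)/\delta$.

By Lemma 1, each $\bar r(y)$ is a mean of numbers in $[r(y)/2,2r(y)]$. Each such number costs $\tilde O(1)$ units, so one run of the procedure costs $\tilde O(1/\varepsilon)$ units. Its output has relative error at most $\varepsilon/4$ and may be clipped to $[0,80b]$. The mean output $\mu$ is thus at least $1-\varepsilon/4$ for abnormal $x$, and at most $1-3\varepsilon/4$ for normal $x$. With $\tilde O(\sqrt{M_x}/\varepsilon)$ runs, the estimation error is at most $\varepsilon(1+\sqrt\mu)/20$. This separates the two cases. ∎

Now let $C$ be a nonempty class in a group $J$, with $2^i\le M_x<2^{i+1}$ on $C$. Membership in $C$ costs $\tilde O(1)$ units. By Fact 1(b), we can estimate $|C|$, or find that a class is empty, with $\tilde O(\sqrt{|J|})$ units. If $C$ contains an unreported abnormal point, then sampling from $C$ and testing succeeds with probability $\Omega(1/|C|)$. One amplified search therefore costs
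$$\tilde O\Big(\sqrt{|C|}\,\big(\sqrt{|J|/|C|}+\sqrt{2^i}\big)\Big)=\tilde O\Big(\sqrt{\textstyle\sum_{x\in J}M_x}\Big)$$
units. With high probability each group has $O(\log m)$ points that are not normal, so it needs $O(\log m)$ searches. By the Cauchy–Schwarz inequality, Step 3 costs $\tilde O(\sqrt{T\sum_xM_x})$ units.

### D. The total complexity

Without screening, $\sum_xM_x=O(mk)$, and the algorithm makes $\tilde O(mk\sqrt T)$ queries. With screening, Lemma 2 and $mT/\nu\le\nu$ bound the cost by $\tilde O(\nu+\sqrt{\nu m/k})$ units, that is, $\tilde O(m\sqrt{kT}+m^{5/4}T^{1/4})$ queries. The condition in Step 2 is equivalent to $mk\sqrt T\ge m^{5/4}T^{1/4}$. Aborting any run that exceeds its budget, we obtain the upper bound of Theorem 1.

For Theorem 2, the exact value of $\mathrm{LOF}(x)$ is determined by $O(k^2)$ neighborhoods. Fact 1(a) then lists the abnormal points with $\tilde O(k^2\sqrt{mT})$ units. Alternatively, all neighborhoods can be computed with $\tilde O(m)$ units. The cheaper method makes $\tilde O(L_2)$ queries.

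If the density ratio $E$ is known to be constant, as in [7], then $y$ can be drawn uniformly in (3.3) and the second term of $L_1$ disappears. The next two sections show that no algorithm avoids this term in general.

## IV. Lower bound for detecting a planted set

**Definition 5:** Let $S_1,\dots,S_{t^2}$ be known $w$-element subsets of $[t]$, and let $0<\gamma<1$. For $z\in\{0,1\}^t$, write $z(S)=\sum_{i\in S}z_i$. The partial function $\mathrm{PS}$ equals 0 if $z(S_j)\le\gamma w$ for all $j$. It equals 1 if $z(S_j)=w$ for one $j$ and $z(S_{j'})\le\gamma w$ for all $j'\ne j$.

**Theorem 3.** *For fixed $\gamma$ and all large $t$, there are such sets with $w=O(\log t)$ for which*
$$Q(\mathrm{PS})\ge t\cdot2^{-O(\sqrt{\log t\log\log t})}.$$

### A. Construction details

Logarithms are to base 2, and $e$ is Euler's number. Put
$$w=\Big\lceil\frac6\gamma\log t\Big\rceil,\qquad \alpha=\Big\lceil\sqrt{\frac{\log t}{\log\log t}}\Big\rceil,\qquad q_0=\Big\lfloor\frac{t^{1-3/\alpha}}{4ew^2}\Big\rfloor,\qquad p=\frac\gamma{4e}.$$
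We choose the sets so that
$$\Big|\bigcup_{j\in K}S_j\Big|\ge(w-\alpha)|K|\qquad\text{whenever }|K|\le2q_0.\tag{3}$$

To see that this is possible, take $w$ disjoint blocks of size $\lfloor t/w\rfloor$ in $[t]$, and let each $S_j$ pick an independent uniform element of each block. Fix $K$ of size $\kappa\le2q_0$ and reveal its $w\kappa$ picks in turn. Each repeats an earlier pick with conditional probability at most $2w\kappa/t$. So (3) fails for $K$ with probability at most
$$\binom{w\kappa}{\alpha\kappa}\Big(\frac{2w\kappa}t\Big)^{\alpha\kappa}\le\Big(\frac{2ew^2\kappa}t\Big)^{\alpha\kappa}\le t^{-3\kappa}.$$
There are at most $t^{2\kappa}$ choices of $K$, and $\sum_{\kappa\ge1}t^{-\kappa}<1$.

### B. A Lipschitz closure

We would like to say that a set $D$ of queried positions has identified $S_j$ when $|D\cap S_j|$ is large. However, one new position can push many sets across such a threshold at once. The next lemma removes this instability. Its support argument follows the closure operators for expanders used in proof complexity [20]. Its last step is the usual stability argument for strongly convex regularization [21].

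**Lemma 4.** *There are vectors $f(D)\in[0,1]^{t^2}$, one for each $D\subseteq[t]$ with $|D|\le q_0$, such that*

*(a) $f(\emptyset)=0$;*

*(b) $f_j(D)=1$ whenever $|D\cap S_j|\ge\alpha+2$;*

*(c) $\|f(D)-f(D')\|_2\le1$ whenever $D$ and $D'$ differ in one element.*

*Proof.* Let $\beta=w-\alpha-1$ and define
$$\Psi_D(f)=\beta\sum_jf_j-\sum_{i\notin D}\ \max_{j:\,i\in S_j}f_j-\frac12\|f\|_2^2,$$
where an empty maximum is 0. Let $f(D)$ maximize $\Psi_D$ over the compact set of vectors in $[0,1]^{t^2}$ with at most $2q_0$ nonzero entries.

Let $K$ be the support of $f(D)$, and subtract a small $\tau>0$ from every entry in $K$. The norm does not increase. By (3), the objective therefore changes by at least
$$-\tau\beta|K|+\tau\Big|\bigcup_{j\in K}S_j\setminus D\Big|\ge\tau(|K|-|D|).$$
Maximality gives $|K|\le|D|\le q_0$. In particular, (a) holds.

Suppose that $|D\cap S_j|\ge\alpha+2$ and $f_j(D)=c<1$. Raising this entry to 1 keeps the vector feasible. Since $|S_j\setminus D|\le\beta-1$, the objective increases by at least
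$$(1-c)\Big(\beta-|S_j\setminus D|-\frac{1+c}2\Big)>0.$$
This contradiction proves (b).

Finally, let $D'=D\cup\{i\}$ with $i\notin D$, and put $f=f(D)$ and $f'=f(D')$. Both supports have size at most $q_0$, so the whole segment from $f$ to $f'$ is feasible. Both objectives are 1-strongly concave, and hence
$$\Psi_D(f)-\Psi_D(f')\ge\tfrac12\|f-f'\|_2^2,\qquad\Psi_{D'}(f')-\Psi_{D'}(f)\ge\tfrac12\|f-f'\|_2^2.$$
Adding these inequalities gives
$$\|f-f'\|_2^2\le\max_{j:\,i\in S_j}f'_j-\max_{j:\,i\in S_j}f_j\le\|f-f'\|_2,$$
which proves (c). ∎

### C. Complexity analysis

In the *null* distribution, the bits of $z$ are independent and equal 1 with probability $p$. In the *planted* distribution, we also choose a uniform $j$ and set all bits in $S_j$ to 1. Put
$$B=\sum_{l\le\alpha+2}\binom wlp^{-l}=2^{O(\sqrt{\log t\log\log t})}.$$

**Lemma 5.** *Suppose an algorithm makes $q\le q_0$ queries. Let $P_0$ and $P_1$ be its acceptance probabilities under the null and planted distributions. Then*
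$$\sqrt{P_1}\le\sqrt B\,\big(q/t+\sqrt{P_0}\big).$$

*Proof.* Keep the input in a quantum register with initial state $|\bot\rangle^{\otimes t}$, where
$$|\bot\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle,\qquad|\top\rangle=-\sqrt p\,|0\rangle+\sqrt{1-p}\,|1\rangle.$$
Let $|D\rangle$ be the product state with $\top$ on $D$ and $\bot$ elsewhere. A query to position $i$ acts on no input qubit other than the $i$-th. After $l$ queries, the joint state is therefore supported on $|D|\le l$.

Let $\Pi_j$ project onto the inputs with $z(S_j)=w$, and let $F_j|D\rangle=f_j(D)|D\rangle$. Since $|1\rangle=\sqrt p\,|\bot\rangle+\sqrt{1-p}\,|\top\rangle$, the part of $|1\rangle^{\otimes w}$ with at most $\alpha+2$ symbols $\top$ has squared norm at most $p^wB$. Consequently,
$$\|\Pi_j\phi\|^2\le p^wB\|\phi\|^2\quad\text{if $\phi$ is supported on }|D\cap S_j|\le\alpha+2.\tag{4}$$

We measure progress by
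$$\Phi(\psi)=\Big(\frac1{t^2p^w}\sum_j\|\Pi_jF_j\psi\|^2\Big)^{1/2}.$$
Initially $\Phi=0$, by Lemma 4(a). Unitaries on the algorithm's registers do not change $\Phi$.

The query operator $O$ commutes with $\Pi_j$, so
$$\Pi_jF_jO\psi=O\,\Pi_jF_j\psi+\Pi_j[F_j,O]\psi.\tag{5}$$
Write $\psi=\sum_{i,D}|i\rangle|\psi_{i,D}\rangle|D\rangle$, where $i$ is the queried position. The part of $O$ that preserves $D$ commutes with $F_j$. Hence there are operators $A_{i,D}$ of norm at most 1, independent of $j$, with
$$[F_j,O]\psi=\sum_{i,D}\big(f_j(D\triangle\{i\})-f_j(D)\big)\,|i\rangle\otimes A_{i,D}|\psi_{i,D}\rangle\otimes|D\triangle\{i\}\rangle.$$
The summands are orthogonal, so Lemma 4(c) gives $\sum_j\|[F_j,O]\psi\|^2\le1$.

By Lemma 4(b), a summand vanishes unless $|(D\setminus\{i\})\cap S_j|\le\alpha+1$. Thus (4) applies to $[F_j,O]\psi$. By (5) and the triangle inequality, each query increases $\Phi$ by at most $\sqrt B/t$.

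Let $\psi$ be the final state and $\phi$ its accepting part. Then $P_0=\|\phi\|^2$. The accepting projector acts only on the algorithm's registers, so $\Phi(\phi)\le\Phi(\psi)\le q\sqrt B/t$. Planting $S_j$ is the same as conditioning on $z(S_j)=w$, so
$$P_1=\frac1{t^2p^w}\sum_j\|\Pi_j\phi\|^2.$$
Split $\phi=F_j\phi+(I-F_j)\phi$. The second part has norm at most $\|\phi\|$, and (4) applies to it by Lemma 4(b). Therefore $\sqrt{P_1}\le\Phi(\phi)+\sqrt{BP_0}$. ∎

*Proof of Theorem 3.* The Chernoff bound gives
$$\Pr[\mathrm{Bin}(w,p)\ge\gamma w/2]\le(2ep/\gamma)^{\gamma w/2}\le t^{-3}.$$
So a null input has $\mathrm{PS}=0$ with probability at least $1-1/t$. By (3), any two of the sets share at most $2\alpha\le\gamma w/2$ elements. So a planted input has $\mathrm{PS}=1$ with probability at least $1-1/t$.

With $q=O(Q(\mathrm{PS})\log t)$ queries we can compute $\mathrm{PS}$ with error $1/t$. Then $P_0\le2/t$ and $P_1\ge1-2/t$. Since $B=t^{o(1)}$, Lemma 5 gives $q\ge\min\{q_0,\,t/(2\sqrt B)\}$ for large $t$. ∎

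**Corollary 1.** *For $1\le G\le n^2$, some monotone DNF with at most $G$ terms on $n$ variables requires $n^{1/2-o(1)}G^{1/4}$ quantum queries. For each fixed $c\ge1$, some depth-$c$ $\mathrm{AC}^0$ circuit with $O(n)$ gates requires $n^{1-2^{-c}-o(1)}$ quantum queries.*

*Proof.* The DNF $\bigvee_j\bigwedge_{i\in S_j}z_i$ extends $\mathrm{PS}$. Take $t=\lfloor\sqrt G\rfloor$, replace each variable by an AND of $\lfloor n/t\rfloor$ new variables, and apply Fact 3. For bounded $t$, a single AND suffices.

The second claim follows by induction from the AND function, using the composition of [8]. Take $t=\lfloor\sqrt n\rfloor$ and replace each variable of the DNF by a hard circuit of depth $c-1$ on $t$ new variables. After negating that circuit if necessary, its top gate is an AND, which merges with the terms of the DNF. The result has depth $c$ and $O(t^2)$ gates. Its complexity is at least $t^{2-2^{-(c-1)}-o(1)}$. ∎

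Both exponents match the upper bounds of [8, 9].

## V. Lower bounds for LOF detection

We use three families of data sets. Each is a small perturbation of an ultrametric, and is Euclidean by the following standard argument.

**Lemma 6.** *Let $d_0$ be an ultrametric on $m$ points with nonzero values in $[\rho,\Delta]$. Let $d$ be symmetric with zero diagonal and $d_0-5\eta\le d\le d_0$, where $\eta\le\rho^2/(10\Delta m)$. Then $d$ is the distance matrix of $m$ distinct points in $\mathbb R^{m-1}$.*

*Proof.* Let $\sum_xc_x=0$. For each $\tau>0$, the relation $d_0^2\le\tau$ is an equivalence, and
$$-\sum_{x,y}c_xc_y\mathbf 1[d_0(x,y)^2>\tau]=\sum_{\text{classes }C}\Big(\sum_{x\in C}c_x\Big)^2.$$
This is nonnegative, and it equals $\|c\|^2$ for $\tau<\rho^2$. Integrating over $\tau$ gives $-\sum c_xc_yd_0(x,y)^2\ge\rho^2\|c\|^2$. Replacing $d_0$ by $d$ changes the left side by at most $10\Delta\eta m\|c\|^2$, so it remains nonnegative. This is Schoenberg's criterion [22]. ∎

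All three families share the following layout.

- There are $k+1$ *anchors* $o_0,\dots,o_k$ at mutual distance $1-5\eta$. Here $\eta$ is a sufficiently small constant times $m^{-3}$.
- A point is *anchored* if it is at distance $1-4\eta$ from $o_1,\dots,o_k$.
- The points with no other role form the *pool* $\mathcal P$. They are anchored, and $|\mathcal P|\ge m/2$.
- Every unspecified distance is 1.

Since $(1-\varepsilon)\delta>1$, a point with $\mathrm{LOF}=1+O(\eta)$ is normal. In each family, at most $T$ points are abnormal and all others are normal. A detection algorithm therefore computes the parity of the number of abnormal points.

### A. Hiding the boundary of a neighborhood

#### 1. Construction details

Add a cluster of $k+1$ points at mutual distance $\rho=1/(2\delta k)$, and let $y$ be one of them. Add $T$ groups of $\lfloor m/(8T)\rfloor$ *probes*. Each probe is at distance $1-\eta$ from $y$, and at distance $1-2\eta$ from either $k$ or $k-1$ pool points. The second case occurs at most once in each group.

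#### 2. Complexity analysis

In the second case $y$ is the $k$-th neighbor of the probe, whose score is then at least $(1-2\eta)/(k\rho)\ge\delta$. Every other point has score $1+O(\eta)$. Regard each distance between a probe and a pool point as one input bit. Detection then computes
$$\mathrm{XOR}_T\circ\mathrm{Th}_{\lfloor m/(8T)\rfloor,1}\circ\neg\mathrm{Th}_{|\mathcal P|,k}.$$
By Fact 3, for every admissible $\varepsilon\ge0$,
$$Q_\varepsilon(m,k,T)=\Omega(m\sqrt{kT}).\tag{6}$$

A variant gives the classical entry of Table I. Use $\Theta(m)$ points in clusters of size $k+1$ with mutual distance $1/(4\delta k)$, and $\Theta(m)$ probes at distance $1-\eta$ from $o_1,\dots,o_k$. All points are normal. Lowering any one of the $\Theta(m^2)$ distances between a probe and a cluster point to $1-2\eta$ makes that probe abnormal. A randomized algorithm therefore needs $\Omega(m^2)$ queries.

### B. Hiding dense clusters

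#### 1. Construction details

Choose $\gamma>0$ with $1+2\delta\gamma<(1-\varepsilon)\delta$. Take the sets of Theorem 3 for $t=\lfloor\sqrt{m/(8T)}\rfloor$, and put
$$\sigma=\min\{\lfloor k/w\rfloor,\lfloor t/k\rfloor\}.$$
If $\sigma=0$, or if $t$ is too small for Theorem 3, then $L_1=\tilde O(m\sqrt{kT})$ and (6) suffices. Otherwise we encode an input $\zeta$ of
$$F=\mathrm{XOR}_T\circ\mathrm{PS}\circ\mathrm{Th}_{\sigma,1}\circ\mathrm{Th}_{2k,k}.$$
Let $z^1,\dots,z^T$ be the inputs that $\zeta$ induces on the $T$ copies of $\mathrm{PS}$.

Each bit $z^l_i$ has $\sigma$ anchored *centers*, one for each copy of $\mathrm{Th}_{2k,k}$ below it. The $2k$ input positions of that copy are the *slots* of the center. There are at most $m/(8k)$ centers and $m/4$ slots.

Let $\pi$ be an injection from the slots into the pool. The *cluster* of a center consists of the center and the images of those of its slots on which $\zeta$ is 1. Points in the same cluster are at distance $\rho=w/(2\delta k)\le1/2$. A cluster has $k$ or $k+1$ points, and in the latter case we call it *full*. Exactly $z_i^l$ of the clusters belonging to the bit $z^l_i$ are full.

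For each $l\in[T]$ and $j\in[t^2]$, add a probe $x_{l,j}$. It is at distance $1-\eta$ from the $w\sigma$ centers of the bits $z^l_i$ with $i\in S_j$, and from $k-w\sigma$ anchors.

#### 2. Complexity analysis

A point of a full cluster has the rest of that cluster as its neighborhood, so it has $\bar r=\rho$ and score 1. Any other center or pool point has at most $k-1$ cluster mates and $k$ anchors as its neighbors. It has $\bar r=1-4\eta$ and score $1+O(\eta)$. Anchors have score 1.

A probe has its $k$ designated neighbors and $\bar r=1-\eta$. With $h=z^l(S_j)$, its score is
$$\mathrm{LOF}(x_{l,j})=(1+O(\eta))\Big(\frac{2\delta h}w+\frac{k-h}k\Big).$$
It is abnormal if $h=w$ and normal if $h\le\gamma w$. Detection therefore computes $F(\zeta)$.

We still have to charge for the unknown placement $\pi$. Fact 3 does not do this, because the distance between two pool points reveals whether they share a cluster.

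**Lemma 7.** $Q(F)=O(\sqrt{k/m})\cdot Q_\varepsilon(m,k,T)$.

*Proof.* The distances are determined by the string $Z=Z(\zeta,\pi)$ that records, for each pair of points, whether they share a cluster. This string also determines $F(\zeta)$. Apply Fact 2 to the function $Z\mapsto F(\zeta)$. It gives vectors $\xi_{Z,a}$, indexed by pairs $a$ of points, with bound $W=O(Q_\varepsilon)$.

A *label* $A$ is a set of one or two slots of the same center. Put $\zeta_A=\prod_{i\in A}\zeta_i$. Let $a(A,\pi)$ be the pair $\pi(A)$ if $|A|=2$, and the pair formed by $\pi(A)$ and the center if $|A|=1$. For fixed $\pi$ these pairs are distinct. The bit of $Z$ at $a(A,\pi)$ is $\zeta_A$, and all other bits are 0. Call the pair $a(A,\pi)$ *dormant* if $\zeta_A=0$.

Fix $\zeta$, take $\pi$ uniformly at random, and condition on its values on the slots where $\zeta$ is 1. This fixes $Z$. The remaining slots are mapped by a uniform injection into at least $m/4$ free pool points.

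We claim that each pair is dormant with conditional probability at most $\lambda=16k/m$. A dormant pair must have a free endpoint $x$. Condition further on which slot, if any, is mapped to the other endpoint. At most one center can then supply the label, and one of its $2k$ slots must be mapped to $x$. This has probability at most $2k/(m/4-1)\le\lambda$. It follows that
$$\sum_{A:\,\zeta_A=0}\mathbb E_\pi\|\xi_{Z,a(A,\pi)}\|^2\le\lambda W,\qquad\sum_{A:\,\zeta_A=1}\mathbb E_\pi\|\xi_{Z,a(A,\pi)}\|^2\le W.\tag{7}$$

Put $c_0=\lambda^{-1/4}$ and $c_1=\lambda^{1/4}$, and define
$$V_{\zeta,A}=c_{\zeta_A}\bigoplus_\pi\sqrt{\Pr[\pi]}\;\xi_{Z(\zeta,\pi),\,a(A,\pi)}.$$
Suppose $F(\zeta)\ne F(\zeta')$. Average over $\pi$ the constraint of Fact 2 for $Z(\zeta,\pi)$ and $Z(\zeta',\pi)$. Since $c_0c_1=1$, we obtain
$$\sum_{A:\,\zeta_A\ne\zeta'_A}\langle V_{\zeta,A},V_{\zeta',A}\rangle=1.$$
By (7), $\sum_A\|V_{\zeta,A}\|^2\le2\sqrt\lambda\,W$. By Fact 2 again, $F$ can be computed with $O(\sqrt\lambda\,W)$ queries to the bits $\zeta_A$. Each of these costs $O(1)$ queries to $\zeta$. ∎

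Fact 3 and Theorem 3 give $Q(F)\ge Ttk\sqrt\sigma/m^{o(1)}$. By Lemma 7,
$$Q_\varepsilon(m,k,T)\ge\frac{m\sqrt{kT\sigma}}{m^{o(1)}}\ge\frac{\min\{mk\sqrt T,\ m^{5/4}T^{1/4}\}}{m^{o(1)}}.\tag{8}$$

### C. Hiding the $k$-distances of second neighbors

#### 1. Construction details

Now let $\varepsilon=0$. Take $\gamma=1/2$ and the same $t$ as above. If $k<w$, or if $t$ is too small for Theorem 3, then $L_2=\tilde O(m\sqrt{kT})$ and (6) suffices. Otherwise put
$$v=\min\{k,t\},\qquad u=\min\{\lfloor k/w\rfloor,\lfloor t/v\rfloor\},\qquad\sigma=uv.$$
Then $\frac12\min\{k^2/w,t\}\le\sigma\le t$. We encode
$$F=\mathrm{XOR}_T\circ\mathrm{PS}\circ\mathrm{Th}_{\sigma,\lceil\sigma/2\rceil}\circ\mathrm{Th}_{|\mathcal P|,k-1}.$$

Each bit $z^l_i$ has $u$ *hubs*, and each hub has its own $v$ *cells*. A hub is at distance $1-4\eta$ from its cells and from $k-v$ anchors.

Each cell carries one copy of $\mathrm{Th}_{|\mathcal P|,k-1}$. It is at distance $1-3\eta$ from the pool points whose bits in that copy are 1, and at distance $1-2\eta$ from $o_0$. Call the cell *on* if the copy has value 1. Exactly $\lceil\sigma/2\rceil-1+z^l_i$ of the cells of the bit $z^l_i$ are on.

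The probe $x_{l,j}$ is at distance $\Delta-\eta$ from the $wu$ hubs of the bits $z^l_i$ with $i\in S_j$, and from $k-wu$ anchors. Its other distances are $\Delta$, where $\Delta=\delta+O(\eta)$ is fixed below. There are at most $m/8$ each of probes, hubs and cells.

#### 2. Complexity analysis

Every neighborhood has size $k$. No probe belongs to a neighborhood, and all points other than probes have score $1+O(\eta)$.

A cell has $k$-distance $1-3\eta$ if it is on and $1-2\eta$ otherwise. A hub with $h$ cells on therefore has
$$\bar r=r_0-\frac{\eta h}k,\qquad\frac1{\bar r}=\frac1{r_0}+\frac{\eta h}k+O(\eta^2),\qquad\text{where }r_0=1-4\eta+\frac{2v\eta}k.$$
A probe has $\bar r=\Delta-\eta$. Summing over its neighbors gives
$$\mathrm{LOF}(x_{l,j})=(\Delta-\eta)\Big(A+\frac{\eta\,z^l(S_j)}{k^2}+O(\eta^2)\Big),$$
where $A=1+O(\eta)$ does not depend on $l$, $j$, $\Delta$ or the input. Set
$$\Delta=\eta+\frac\delta{A+\eta(w-\frac12)/k^2}.$$
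Since $\eta k^2=o(1)$, the probe is abnormal exactly when $z^l(S_j)=w$. Detection therefore computes $F$. Each distance depends on at most one input bit of $F$, so Fact 3 and Theorem 3 give
$$Q_0(m,k,T)\ge\frac{Tt\sigma\sqrt{mk}}{m^{o(1)}}\ge\frac{L_2}{m^{o(1)}}.\tag{9}$$

### D. The total complexity

Lemma 6 applies to all three families. In the first two, $d_0$ is $\rho$ inside clusters and 1 elsewhere. In the third, $d_0$ is $\Delta$ on pairs containing a probe and 1 elsewhere.

Eqs. (6) and (8) give the lower bound of Theorem 1, and Eq. (9) gives that of Theorem 2. Together with Sec. III D, this proves both theorems. ∎

## VI. Conclusion

We have determined, up to $m^{o(1)}$, how many quantum distance queries LOF detection needs, both with a constant tolerance and with an exact threshold. For one abnormal point and constant tolerance, the cost is at most $\tilde O(m^{5/4})$ for every $k\le\sqrt m$. This compares with about $km^{3/2}$ in [7] and $\Theta(m^2)$ classically. The exponent $5/4$ cannot be lowered, and it arises from large density contrasts between neighbors.

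The results count exact distance evaluations. They do not bound the number of gates, and they do not address access to individual coordinates. The hard data sets have high dimension and depend on inverse polynomial differences between distances. Low-dimensional data, or a relaxation of LOF that permits perturbed neighborhoods, may therefore be easier. We also leave open whether the factor $m^{o(1)}$ can be reduced to a power of $\log m$.
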